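# On the Complexity of Fixed Length Levenshtein Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Fixed Length Levenshtein (FLL) metric, a short formula gives the size of every ball with radius one. We study how large the radius can be before exact computation becomes infeasible. Over any fixed alphabet with at least two symbols, a standard automaton argument computes the size of a ball with radius $t$ and length $n$ in time $4^t n^{O(1)}$. We prove that under the Exponential Time Hypothesis (ETH) this cannot be improved to $2^{o(t)}n^{O(1)}$, even over the binary alphabet. The reason is that the independence polynomial of any graph can be recovered from the sizes of polynomially many balls whose radius is linear in the size of the graph.

We also obtain a threshold. Let $\varepsilon>0$, and let the radius be an efficiently computable function $\tau(n)\le n-n^{\varepsilon}$ such that $\tau(n)$ and $n-\tau(n)$ are nondecreasing. The ball size is computable in polynomial time if $\tau(n)=O(\log n)$, and under ETH it is not if $\tau(n)=\omega(\log n)$. If $\tau(n)\ge n^{\varepsilon}$, the problem is #P-complete.

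## I. Introduction

Deletions and insertions are among the main errors in DNA storage, and bounds on codes that correct them start by counting the words which can be confused with a given word. For words of equal length $n$, the relevant distance is the FLL distance, which is $n$ minus the length of a longest common subsequence. A code corrects $t$ deletions exactly when no codeword lies in the FLL ball of radius $t$ around another.

The size of an FLL ball depends on its center. For radius one, Sala and Dolecek [1] expressed it through the runs and alternating segments of the center. Bar-Lev, Etzion, and Yaakobi [2] used this formula to find the largest and the average ball of radius one, and they also found the smallest ball of every radius. Concentration around the average was proved for radius one in [3] and for radius two in [4]. These results leave a basic question: for which radii is there a formula, or any efficient procedure, that gives the size of a ball from its center?

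The closest earlier results are algorithms, stated for the edit distance with substitutions. Kurtz and Myers [5] noted the lack of a formula for the probability of an approximate match and estimated it by sampling. Levenshtein automata [6], [7] give exact counts in time exponential in the radius [8], and the same method applies to FLL balls. An FLL ball is also the set of words of length $n$ accepted by a nondeterministic automaton of polynomial size, so its size has a fully polynomial randomized approximation scheme [9]. We know of no published lower bound on the complexity of computing the size of an FLL ball. A hardness result of a similar flavor, for the hit probability of one spaced seed, is due to Ma and Li [10].

We show that, under ETH, the exponential dependence on the radius is necessary over every fixed alphabet. Hence efficient exact computation stops at logarithmic radius. For the radius functions described in the abstract, which include $\lfloor\delta n\rfloor$ for every rational $0<\delta<1$, the hardness holds even when the radius is prescribed by the length. The reductions are unconditional. We do not determine the best base of the exponential, and the threshold theorem does not cover radii above $n-n^{\varepsilon}$.

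There are two difficulties. First, a reduction chooses only the center, while the ball contains all nearby words, and most of them encode nothing. We cancel these words by taking linear combinations of ball sizes, in the spirit of Valiant's interpolation method [11]. Second, a tight bound allows only a constant number of errors for each edge of a graph, which is too few to delete the name of a vertex. We therefore represent an edge by a relative shift between two long words that consist mostly of zeros. The gadgets that make all these shifts equally good are related to the padding of Bringmann and Künnemann [12].

Section II gives the definitions and the known algorithm. Section III shows that ball sizes count certain critical words. Section IV encodes a graph in these words with a radius linear in the size of the graph. Section V gives a second reduction for large radii, and Section VI derives the lower bound and the threshold.

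## II. Preliminaries

The alphabet $\mathbb Z_m=\{0,\dots,m-1\}$, $m\ge2$, is fixed throughout. A word is *binary* if it uses only $0$ and $1$. We write $|y|_\sigma$ for the number of occurrences of $\sigma$ in $y$, and $u\preceq y$ if $u$ is a subsequence of $y$. The *height* of a one in a binary word is the number of zeros before it.

An *alignment* of two words is an order-preserving matching of equal symbols. The largest size of an alignment of $x$ and $y$ is denoted by $\mathrm{lcs}(x,y)$. For every symbol $\sigma$,
$$\mathrm{lcs}(\sigma x,\sigma y)=\mathrm{lcs}(x\sigma,y\sigma)=1+\mathrm{lcs}(x,y).\tag{1}$$

**Definition 1.** The **$(a,b)$-deletion-insertion sphere** centered at $x\in\mathbb Z_m^n$ is
$$DI_{a,b}(x)\triangleq\{y\in\mathbb Z_m^{n-a+b}:\mathrm{lcs}(x,y)\ge n-a\}.$$
The **FLL $t$-ball** centered at $x$ is $L_t(x)\triangleq DI_{t,t}(x)$.

Thus $y\in DI_{a,b}(x)$ if and only if some alignment leaves exactly $a$ symbols of $x$ and $b$ symbols of $y$ unmatched. All centers in our reductions are binary, but their balls are taken over $\mathbb Z_m$.

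The *independence polynomial* of a simple graph $G$ is $I_G(z)=\sum_r N_r(G)z^r$, where $N_r(G)$ is the number of independent sets of size $r$. ETH asserts that for some $c>0$, 3-SAT on $N$ variables has no deterministic algorithm with running time $O(2^{cN})$. Hardness for #P is with respect to polynomial-time Turing reductions. We use two known facts.

**Lemma 1** ([11], [13]).
1. Computing $I_G(1)$ from $G$ is #P-complete.
2. Under ETH there is $c>0$ such that the independence number of a graph with $\nu$ vertices and $\mu$ edges cannot be computed in time $O(2^{c(\nu+\mu)})$.

The next theorem is the automaton method of [6]–[8], written for the FLL metric.

**Theorem 1.** For $x\in\mathbb Z_m^n$ and $0\le t\le n$, the size $|L_t(x)|$ can be computed in time $4^tn^{O(1)}$.

*Proof.* For $y\in\mathbb Z_m^n$ and $0\le j\le n$, let
$$\Gamma_j=\{(a,b)\in\{0,\dots,t\}^2:\ \mathrm{lcs}(x_{[1,j+a-b]},y_{[1,j]})\ge j-b\},$$
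where the length of a prefix is truncated to $[0,n]$. This set is closed under increasing either coordinate, so it has at most $\binom{2t+2}{t+1}$ possible values. The set $\Gamma_0$ is the whole grid, and $y\in L_t(x)$ if and only if $(t,t)\in\Gamma_n$.

By the usual recursion for $\mathrm{lcs}$, we have $(a,b)\in\Gamma_{j+1}$ if and only if one of the following holds:

- $b\ge j+1$;
- $(a,b-1)\in\Gamma_j$ or $(a-1,b)\in\Gamma_{j+1}$;
- $(a,b)\in\Gamma_j$, and $x_{j+1+a-b}$ exists and equals $y_{j+1}$.

Hence $\Gamma_j$ and $y_{j+1}$ determine $\Gamma_{j+1}$. It remains to count, for each $j$ in turn, the prefixes leading to each value of $\Gamma_j$. ∎

## III. Deletion-Insertion Spheres and FLL Balls

A long run in the center allows us to pass from balls to spheres with fewer insertions than deletions.

**Lemma 2.** Let $x=P0^KQ$ and $x^+=P0^{K+1}Q$, where $P,Q$ are words, $b\ge1$, and $K\ge a+b$. Then
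$$|DI_{a,b}(x^+)|=|DI_{a,b}(x)|+(m-1)\,|DI_{a,b-1}(x^+)|.$$

*Proof.* Write a word of length $|x^+|-a+b$ as $y=y'\sigma y''$ with $|y'|=|P|+b$. In an alignment witnessing $y\in DI_{a,b}(x^+)$, position $j$ of $y$ can be matched only to a position in $[j-b,j+a]$. So $\sigma$ can be matched only into the factor $0^{K+1}$. For $\sigma\ne0$ it follows that $y\in DI_{a,b}(x^+)$ if and only if $y'y''\in DI_{a,b-1}(x^+)$.

For $\sigma=0$ we show that $y\in DI_{a,b}(x^+)$ if and only if $y'y''\in DI_{a,b}(x)$. Given an alignment for $y$, remove $\sigma$ and one zero of the factor, choosing the partner of $\sigma$ if it has one. At most one match is lost. Conversely, an alignment for $y'y''$ splits $x=x'x''$, with $x'$ aligned to $y'$ and $x''$ to $y''$, where $|P|\le|x'|\le|P|+a+b$. Then $x^+=x'0x''$, and the two added zeros can be matched. ∎

Applying the lemma $t-b$ times gives the following.

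**Corollary 1.** If $0\le b\le t$ and $K\ge3t$, then
$$(m-1)^{t-b}\,|DI_{t,b}(P0^KQ)|=\sum_{j=0}^{t-b}(-1)^j\binom{t-b}{j}\,|L_t(P0^{K-j}Q)|.$$

We next take differences at the two ends of the center.

**Definition 2.** Let $x=0^d1w10^t$ be binary, with $d,t\ge1$, and put $A=w10^t$ and $B=0^d1w$. A word $y\in\mathbb Z_m^{|B|+b}$ is **$b$-critical** for $x$ if

- (C1) $B\preceq y$,
- (C2) $\mathrm{lcs}(A,y)\ge|B|$,
- (C3) $\mathrm{lcs}(x,y)\le|B|$.

**Lemma 3.** Suppose that $1\le b<t$ and $w$ has the factor $0^{3t}$. Then the number of $b$-critical words for $x$ can be computed in polynomial time from the sizes of $O(t)$ FLL $t$-balls, whose centers are binary and have lengths in $[\,|x|-t-2,\ |x|\,]$.

*Proof.* Let $\chi(y)=1$ if $\mathrm{lcs}(x,y)\ge|B|+1=|x|-t$, and let $\chi(y)=0$ otherwise. For $y$ of length $|B|+b$ and nonzero symbols $\sigma,\sigma'$, consider
$$\chi(\sigma y)+\chi(y\sigma')-\chi(\sigma y\sigma')-\chi(y).\tag{2}$$
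Since $x$ is binary, (2) vanishes unless $\sigma=\sigma'=1$.

An alignment of $x$ and $1y1$ that uses both outer ones has size at most $|w|+2\le|B|$. Hence $\chi(1y1)=\max\{\chi(1y),\chi(y1)\}$. For $\sigma=\sigma'=1$, expression (2) is therefore the indicator of the condition $\chi(1y)=\chi(y1)=1$, $\chi(y)=0$. Now $\chi(y)=0$ is (C3). Given (C3), $\chi(1y)=1$ is equivalent to (C2), and $\chi(y1)=1$ is equivalent to (C1). So the sum of (2) over all $y,\sigma,\sigma'$ is the number of $b$-critical words.

Up to powers of $m-1$, the four terms of this sum count, respectively,

- the words of $DI_{t,b}(x)$ with nonzero first symbol;
- the words of $DI_{t,b}(x)$ with nonzero last symbol;
- the words of $DI_{t,b+1}(x)$ with nonzero first and last symbols;
- all the words of $DI_{t,b-1}(x)$.

By (1), the words of $DI_{t,b'}(x)$ with a zero at one specified end, or at both ends, are in bijection with $DI_{t,b'}(\tilde x)$, where $\tilde x$ is $x$ with the corresponding end zeros removed. Inclusion–exclusion and Corollary 1 complete the proof. ∎

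## IV. Balls with Small Radius

We construct a center for which (C1) and (C2) force $y$ to encode a set, while (C3) tests whether that set is independent.

### A. The Center

Let $G$ have vertices $1,\dots,\nu$ and edges numbered $1,\dots,\mu$, and let $0\le r\le\nu$. Put
$$R=2\mu+2,\qquad F=3R+\nu,\qquad \kappa=F+r-R-1.$$
Take any integers $t\ge100F$ and $n\ge10Ft$, and put $e=\lfloor t/3\rfloor$ and $Z=n-2t$.

We define a multiset $X$ of heights as a union of *clusters*. Each cluster has a base and a multiset of offsets in $[0,t]$, and its heights are the base plus the offsets. From left to right the clusters are as follows.

| Cluster | Offsets |
|---|---|
| $F$ *anchors* | $0$ and $t$ |
| the *left ramp* | $0$ ($R$ times); $e+1,e+3,\dots,e+2R-1$ |
| one cluster for each vertex $v$ | $e+4f$ for each edge $f$ containing $v$; $t$ |
| the *right ramp* | $0$ ($R+\kappa$ times); $e+1,e+3,\dots,e+2R-1$; $e+2R$ ($\kappa$ times) |
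| the last cluster | $0$ |

The bases are $0,5t,10t,\dots$, except that the last base is $Z$. There are $F+\nu+3\le2F$ clusters, so consecutive bases differ by at least $5t$. The element with offset $t$ in the cluster of $v$ is the *top* of $v$.

The left ramp and the vertex clusters together have $2R+\nu+2\mu\le F$ elements. With $W=|X|$ we get
$$2R\le W\le7F,\qquad e\ge4W.\tag{3}$$
Consequently, two elements of $X$ that do not form an anchor differ by at most $t-4W$ or by at least $4t$.

For a multiset $Y$ of integers in $[0,Z]$, let $\langle Y\rangle$ be the binary word with $Z$ zeros whose ones have the heights $Y$. Put $d=t-W$ and define
$$x=0^d\langle X\rangle0^t.$$
This word has length $n$, has the form required in Definition 2, and contains $0^{3t}$ between any two consecutive clusters. Here
$$A=0^t\big\langle (X\setminus\{0\})-t\big\rangle,\qquad B=0^d\big\langle X\setminus\{Z\}\big\rangle .$$

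Let $X^\circ$ be obtained from $X$ by removing the element $0$ and the upper element of every anchor, and put $b=|X^\circ|=W-1-F$. For a submultiset $S$ of $X^\circ$, define
$$y(S)=0^{\,d+b-|S|}\,\big\langle (X\setminus\{Z\})\uplus(S-t)\big\rangle ,$$
and let $V(S)$ be the set of vertices whose tops are in $S$. Distinct submultisets give distinct words, all of length $|B|+b$.

### B. The Critical Words

**Lemma 4.** A word $y\in\mathbb Z_m^{|B|+b}$ satisfies (C1) and (C2) if and only if $y=y(S)$ for a submultiset $S$ of $X^\circ$.

*Proof.* Clearly $B\preceq y(S)$. Delete from $y(S)$ the $b$ ones that come from $X\setminus\{Z\}$ and are not lower elements of anchors. Since $d+b\le t$, the remaining word is a subsequence of $A$, and it has length $|B|$. So $y(S)$ satisfies (C2).

Conversely, let $y$ satisfy (C1) and (C2). Fix an occurrence of $B$ in $y$ on a set of positions $J_B$. Fix also an alignment of $A$ and $y$ of size $|B|$, using the positions $J_A$ of $y$. Then
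$$|J_A\cap J_B|\ge|B|-b=d+Z+F.\tag{4}$$
The common positions define an alignment of $A$ and $B$. As $B$ has $d+Z$ zeros and $W-1$ ones, this alignment leaves fewer than $W$ zeros of $B$ unmatched.

Suppose that it matches the one of $B$ coming from $p\in X$ to the one of $A$ coming from $p'\in X$. These ones are preceded by $d+p$ and $p'$ zeros, and followed by $Z-p$ and $Z+t-p'$ zeros, respectively. Hence
$$t-2W<p'-p<t+W,$$
so $p,p'$ form an anchor. At most $F$ ones are therefore matched, and equality holds in (4). It follows that all anchors and all zeros of $B$ are matched, and that $J_A\cup J_B$ contains every position of $y$.

The first anchor matches the first one of $A$ to the first one of $B$. Before the corresponding position, $y$ contains only zeros. After their first ones, $A$ and $B$ have exactly $Z$ zeros each, and these are all matched to each other. So from that position on, $y$ equals $\langle (X\setminus\{Z\})\uplus(S-t)\rangle$, where $S\subseteq X^\circ$ lists the ones of $A$ placed in $J_A\setminus J_B$. The length of $y$ determines the number of initial zeros, and $y=y(S)$. ∎

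**Lemma 5.** The word $y(S)$ satisfies (C3) if and only if $Z\notin S$ and one of the following holds:

- $|S|>r$;
- $|S|=r$ and $V(S)$ is independent.

*Proof.* Let $y=y(S)$ and $i=b-|S|$. Heights are measured inside the factors $\langle\cdot\rangle$ of $x$ and $y$. Call a one of $y$ *old* if it comes from $X\setminus\{Z\}$ and *new* if it comes from $S$. It belongs to the cluster of the element from which it comes.

A *chain* is an order-preserving matching of some ones of $y$ to ones of $x$. The *shift* of a matched pair is its height in $x$ minus its height in $y$. For a chain with shifts $s_1,\dots,s_k$, put $s_0=i$, $s_{k+1}=t$, and
$$D=\sum_{j=0}^{k}\max\{0,\ s_j-s_{j+1}\}.$$
The chain cuts each word into $k+1$ gaps, and in gap $j$ the word $y$ has $s_j-s_{j+1}$ more zeros than $x$. So the largest alignment whose matched ones form this chain has size $|y|_0+k-D$. We call $k-D$ the *value* of the chain. Since $|y|_0=d+i+Z$ and $|B|=d+Z+W-1$, condition (C3) fails if and only if some chain satisfies
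$$k-D>W-1-i=F+|S|.\tag{5}$$

If $Z\in S$, match all old ones with shift $0$, and then match the new one of height $Z-t$ to the last one of $x$. The value is $W-i$, so (C3) fails.

From now on let $Z\notin S$. Put $\theta=0$ if $V(S)$ is independent and $\theta=1$ otherwise. Since $R+\kappa+1=F+r$, it suffices to prove two claims.

**Claim 1.** *Some chain has value $R+\kappa+1+\theta$.*

In each ramp, the old ones at offset $0$ can be matched to the ones of $x$ at positive offsets. Use the shift $e+1$ in the left ramp and all $R+\kappa$ positive offsets in the right ramp. This gives $R+\kappa+1$ pairs with $D=0$.

If both ends of an edge $f$ lie in $V(S)$, use instead the $2f$ shifts below $e+4f$ in the left ramp. Then match the new ones coming from the two tops, each with shift $e+4f$. Finish with the $R+\kappa-2f$ pairs of larger shift in the right ramp. This gives $R+\kappa+2$ pairs with $D=0$.

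**Claim 2.** *Every chain satisfying (5) has value at most $R+\kappa+1+\theta$.*

For such a chain $D<k\le W$, so all shifts lie in $(-W,t+W)$. Hence every pair lies within a single cluster. In particular, the last one of $x$ is unmatched. Moreover $D\ge i-s_j$, so (5) gives
$$s_j\ge W-k\ge1\qquad(1\le j\le k).\tag{6}$$
By the table, a pair with positive shift within a cluster is of one of three kinds.

- *Small*, with shift below $2R$.
- *Middle*, with shift in $[e+1,e+2R]$. Such a pair uses an old one at offset $0$ of a ramp, or the new one coming from the top of a vertex $v$. In the latter case its shift is $e+4f$ for an edge $f$ containing $v$.
- *Large*, with shift at least $t-e-2R$, which is at least $e+2R+W$ by (3). All pairs in anchors are large.

We first show that the chain uses an old one of the right ramp. An old one in an anchor has positive shift only when the lower element is matched to the upper element, with shift $t$. After such a pair all shifts exceed $t-W$, whereas old ones outside the anchors have shifts at most $t-4W$. So a chain using an old one of an anchor uses at most $F$ old ones. The same bound holds if all its old ones are in the left ramp and the vertex clusters. In both cases $k\le F+|S|$, contrary to (5).

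A pair using an old one of the right ramp is not large. As $D<W$, no earlier pair is large. Every later pair also uses an old one of the right ramp, because the new ones of that cluster precede its old ones. Thus there are no large pairs, and the $2F$ ones of $x$ in the anchors are unmatched. Now (6) gives $s_j\ge2F>2R$, so all pairs are middle.

Subtract $e$ from all shifts. Let $\alpha$ be the last resulting shift in the left ramp, with $\alpha=0$ if that ramp is unused. Let $v_1,\dots,v_j$ be the shifts in the vertex clusters, and let $\beta$ be the first shift in the right ramp. The left ramp contributes at most $(\alpha+1)/2$ pairs, and the right ramp at most $\kappa+(2R-\beta+1)/2$.

Let $T$ be the sum of the absolute differences of consecutive terms of $\alpha,v_1,\dots,v_j,\beta$. Then $D\ge(T+\alpha-\beta)/2$, and so
$$k-D\le R+\kappa+1+j-T/2 .$$
This proves the claim if $j=0$. Otherwise, suppose that $v_1,\dots,v_j$ take $g$ distinct values. They are multiples of $4$ in $[4,4\mu]$, while each of $\alpha,\beta$ is odd, $0$, or $4\mu+4$. Hence $T\ge2+4(g-1)$. The value $4f$ occurs at most once for each end of $f$ in $V(S)$, so $j\le(1+\theta)g$. Therefore
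$$j-T/2\le1-(1-\theta)g\le\theta,$$
which proves Claim 2 and the lemma. ∎

**Theorem 2.** Let $G$ have $\nu$ vertices and $\mu$ edges, and put $F=\nu+6\mu+6$. For any $t\ge100F$ and $n\ge10Ft$, the polynomial $I_G$ can be computed in time polynomial in $n$ from the sizes of $O(Ft)$ FLL $t$-balls. Their centers are explicit binary words with lengths in $[n-t-2,n]$.

*Proof.* Fix $r$. Remove $Z$ and the $\nu$ tops from $X^\circ$, and let $Q_r(z)$ count the submultisets of what remains by size. It is an explicit product of factors $1+z+\dots+z^c$, and $Q_r(0)=1$. By Lemmas 4 and 5, the number of $b$-critical words for $x$ is
$$\sum_{j>r}[z^j]\big((1+z)^\nu Q_r(z)\big)+\sum_{j=0}^{r}N_j(G)\,[z^{r-j}]Q_r(z).$$
Lemma 3 computes this number from $O(t)$ ball sizes. The coefficient of $N_r(G)$ is $1$, so taking $r=0,1,\dots,\nu$ in turn determines $I_G$. ∎

## V. Balls with Large Radius

Theorem 2 requires words much longer than the radius, and many lengths with the same radius. To reach radii such as $\lfloor n/10\rfloor$ we need a second construction. For a binary word $u$, let
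$$\lambda_u(y)\triangleq\mathrm{lcs}(u0^\infty,y).$$
We show that the distribution of $\lambda_u$ encodes independent sets, and then recover this distribution from ball sizes.

### A. Centers with an Infinite Run

Let $c=(c_1,\dots,c_W)$ be a sequence of positive integers with $W\ge2$ and $c_2\ge2$. Put $u(c)=0^{c_1}1\cdots0^{c_W}1$ and $h=c_1+1$. A binary word *fits* $c$ if it has $W$ ones whose heights $\eta_1\le\dots\le\eta_W$ satisfy $\eta_j-\eta_{j-1}\le c_j$ for all $j$, where $\eta_0=0$. We always have $\lambda_{u(c)}(y)\le|y|_0+W$, with equality exactly when $y$ fits $c$.

**Lemma 6.** Let $u=u(c)$. A binary word $y$ satisfies
$$\lambda_{0u}(y)\ge h+W>\lambda_u(y)\tag{7}$$
if and only if it has exactly $h$ zeros, ends with $1^W$, and does not fit $c$.

*Proof.* A subsequence of $0u0^\infty$ that does not start with $0^h$ is a subsequence of $u0^\infty$. Also $0^h\,0(10)^{W-1}\preceq u0^\infty$, and $0(10)^{W-1}$ contains every binary word $s\ne1^W$ of length $W$. So $0^hs\preceq u0^\infty$ for all such $s$. It follows that (7) holds if and only if $0^h1^W\preceq y$ and $\lambda_u(y)<h+W$.

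If such a word $y$ had more than $h$ zeros, it would contain $0^hs$ with $|s|=W$ and $s\ne1^W$, a contradiction. For a word with exactly $h$ zeros, the two conditions say that it ends with $1^W$ and does not fit $c$. ∎

Let $U_M(c)$ be the set of binary words of length $M$ satisfying (7). Since $\lambda_{0u}\ge\lambda_u$, its size is determined by the distributions of $\lambda_u$ and $\lambda_{0u}$ on $\mathbb Z_2^M$.

Given a graph $G$ on $\{1,\dots,\nu\}$, put $h=3(\nu+1)$. Form $c$ by listing the following *blocks* in order, with a *separator* entry $2$ after each block:

- two copies of the block $(h-1)$;
- the block $(j,h-j)$ for each $0<j<h$ not divisible by $3$;
- the block $(3i,\,3j-3i,\,h-3j)$ for each edge $\{i,j\}$ with $i<j$.

Let $W$ be the length of $c$, and let $c'$ be $c$ followed by one more separator.

**Lemma 7.** If $M\ge2W+2h$, then $|U_M(c')|-|U_M(c)|=I_G(1)$.

*Proof.* Consider the binary words of length $M$ that have $h$ zeros and end with $1^W$. Such a word fits $c'$ whenever it fits an initial part of $c'$ with last height $h$. Indeed $\eta_1<h$, so the final ones suffice to complete the fit. Since $c$ starts with $(h-1,2,h-1)$, we obtain:

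(∗) If the word has two ones with heights $\eta\le\eta'\le\eta+2$ and $0<\eta'<h$, then it fits $c'$.

A word that does not fit $c'$ thus has at most $W$ initial ones, and at most one one at each height $1,\dots,h-1$. It therefore ends with $1^{W+1}$. A word that fits $c'$ also fits $c$. By Lemma 6, the difference in the statement counts the words under consideration that fit $c$ but not $c'$.

Take such a word and a fit of $c$. We have $\eta_W\ne h$, and since $c_W=2$, (∗) excludes $0<\eta_W<h$. So $\eta_W=0$, and the word has exactly $W$ initial ones. Each block can be started from height $0$, so no block can lead from $0$ to $h$. Together with (∗), this shows that the ones with heights strictly between $0$ and $h$ are single ones at the heights $3i$, $i\in S$, for an independent set $S$.

Conversely, each independent set $S$ defines one word of this form, and it fits $c$. Suppose that it fits $c'$. All heights are multiples of $3$, so each separator step joins two ones of equal height, which must be $0$ or $h$. Only $W$ ones have height $0$, so some block leads from $0$ to $h$. Its entries sum to at most $h$, so all its steps are tight. This requires a one at a height not divisible by $3$, or an edge inside $S$, a contradiction. ∎

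### B. Recovering the Distribution

**Definition 3.** A **radius function** is an integer function $\tau$, computable in time polynomial in $n$, such that $0\le\tau(n)\le n$ and both $\tau(n)$ and $n-\tau(n)$ are nondecreasing.

**Lemma 8.** Let $u$ be binary of length $k\ge1$, and let $M\ge k^2+k$. For binary words $y,y'$ with $|y|=M$,
$$\lambda_u(yy')=\lambda_u(y)+|y'|_0.$$

*Proof.* For any binary word $v$ we have $\lambda_u(v)=|v|_0+\max_p\gamma(p)$, where $p$ ranges over the prefixes of $v$ and $\gamma(p)=\mathrm{lcs}(u,p)-|p|_0$. It suffices to show that the shortest maximizing prefix $p$ has length at most $M$.

If $p$ is nonempty, then $\gamma(p)>0$, so $|p|_0<k$. If $p=p_11^kp_2$, then for some splitting $u=u_1u_2$,
$$\mathrm{lcs}(u,p)\le\mathrm{lcs}(u_1,p_1)+|u_2|_1+|p_2|_0\le\mathrm{lcs}(u,p_11^k)+|p_2|_0.$$
So $\gamma(p_11^k)\ge\gamma(p)$, and $p_2$ is empty. Thus every run of ones in $p$ has length at most $k$, and $|p|<k^2+k$. ∎

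**Lemma 9.** Let $u,k,M$ be as in Lemma 8, let $\tau$ be a radius function, and suppose that $\tau(n)\ge M$ and $n-\tau(n)\ge M$. Then the numbers
$$a_j=|\{y\in\mathbb Z_2^M:\lambda_u(y)=j\}|$$
can be computed in time polynomial in $n$ from the sizes $|L_{\tau(n')}(u0^{n'-k})|$, $n\le n'\le n+M$.

*Proof.* Put $Y=1-(m-1)z$ and $P(z)=\sum_{j=0}^Ma_jz^{M-j}Y^j$. The polynomials $z^{M-j}Y^j$ are linearly independent, so it suffices to find $P$. We first show that for $t,\ell\ge M$,
$$|L_t(u0^{t+\ell-k})|=[z^t]\,\frac{P(z)}{(1-mz)\,(1-(m-2)z)^M\,Y^{\ell}}.\tag{8}$$

The center ends with at least $\ell$ zeros, so the ball consists of the words $y$ of length $t+\ell$ with $\lambda_u(y)\ge\ell$. Such a word has at least $M$ binary symbols. Cut it after the $M$-th one of these, and let $j$ be the value of $\lambda_u$ on the first part. Nonbinary symbols do not affect $\lambda_u$, so by Lemma 8 the condition is that the second part has at least $\ell-j$ zeros.

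The generating function by length of the first parts is $a_j\big(z/(1-(m-2)z)\big)^M$. That of the second parts is $(z/Y)^{\ell-j}/(1-mz)$. Multiplying, summing over $j$, and taking the coefficient of $z^{t+\ell}$ gives (8).

For $0\le i\le M$ let $t_i=\tau(n+M-i)$ and $\ell_i=n+M-i-t_i$, and put
$$H(z)=\sum_j h_jz^j=\frac1{(1-mz)(1-(m-2)z)^MY^{\ell_0}},$$
with $h_j=0$ for $j<0$. By (8), the given sizes are the numbers $[z^{t_0}]\,z^{t_0-t_i}Y^{\ell_0-\ell_i}PH$. Since $\tau$ is a radius function, $z^{t_0-t_i}Y^{\ell_0-\ell_i}$ is a polynomial of degree exactly $i$. These polynomials form a basis of the polynomials of degree at most $M$. So we can compute $[z^{t_0-i}]PH$ for all $0\le i\le M$.

This is a linear system for the coefficients of $P$, with matrix $(h_{t_0-i-j})_{0\le i,j\le M}$. The $h_j$ are the complete homogeneous symmetric polynomials evaluated at $m$ (once), $m-2$ ($M$ times), and $m-1$ ($\ell_0$ times). Reverse the columns. By the Jacobi–Trudi identity $s_\pi=\det(h_{\pi_i-i+j})$ [14, Theorem 7.16.1], the determinant is then the Schur polynomial of the rectangle with $M+1$ rows and $t_0-M$ columns, evaluated at these numbers. They are nonnegative and at least $M+1$ of them are positive, so the determinant is positive.

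Hence the system determines $P$. All integers involved have polynomially many digits, so the linear algebra takes polynomial time. ∎

**Theorem 3.** There is a polynomial $M_0$ with the following property. Let $G$ have $\nu$ vertices, let $M\ge M_0(\nu)$, and let $\tau$ be a radius function with $\tau(n)\ge M$ and $n-\tau(n)\ge M$. Then $I_G$ can be computed in time polynomial in $n$ from sizes of balls $L_{\tau(|x|)}(x)$, where the centers $x$ are explicit binary words with $n\le|x|\le n+M$.

*Proof.* Replace each vertex of $G$ by a clique of size $j$, and each edge by a complete bipartite graph. The new graph has $I_G(j)$ independent sets. For $1\le j\le\nu+1$, the four associated words $u(c)$, $0u(c)$, $u(c')$, $0u(c')$ have length polynomial in $\nu$. Choose $M_0$ so that Lemmas 7 and 9 apply to all of them. These lemmas give $I_G(1),\dots,I_G(\nu+1)$, and interpolation gives $I_G$. ∎

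## VI. The Complexity of the Size of a Ball

We first show that, under ETH, Theorem 1 is optimal up to the base of the exponential.

**Theorem 4.** Under ETH there is $c>0$ such that, for every fixed $m\ge2$, no algorithm computes $|L_t(x)|$ from $x\in\mathbb Z_m^n$ and $t$ in time $2^{ct}n^{O(1)}$. This holds even for binary centers with $n\le t^2$.

*Proof.* Apply Theorem 2 with $t=100F$ and $n=10Ft$. Such an algorithm would compute $I_G$, and hence the independence number of $G$, in time $2^{600c(\nu+\mu)}(\nu+\mu)^{O(1)}$. For small $c$ this contradicts Lemma 1. ∎

Combining the two constructions gives the threshold.

**Theorem 5.** Fix $m\ge2$, $0<\varepsilon<1$, and a radius function $\tau$ with $\tau(n)\le n-n^\varepsilon$ for all large $n$. Consider the problem of computing $|L_{\tau(n)}(x)|$ from $x\in\mathbb Z_m^n$.

1. If $\tau(n)=O(\log n)$, it can be solved in polynomial time.
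2. If $\tau(n)=\omega(\log n)$, then under ETH it cannot be solved in polynomial time.
3. If $\tau(n)\ge n^\varepsilon$ for all large $n$, it is #P-complete.

*Proof.* Part 1 follows from Theorem 1. The problem is in #P because $\mathrm{lcs}$ is computable in polynomial time.

For the hardness statements, let $G$ be a sufficiently large graph with $\nu$ vertices and $\mu$ edges. Put $F=\nu+6\mu+6$ and $M=\max\{M_0(\nu),100F\}$. Let $n_0$ be the least integer with
$$n_0\ge M^{3/\varepsilon}\qquad\text{and}\qquad\tau(n_0)\ge100F.$$

**Case 1:** $\tau(2n_0)\ge M$. We also have $2n_0-\tau(2n_0)\ge(2n_0)^\varepsilon\ge M$, so Theorem 3 applies with $n=2n_0$.

**Case 2:** $\tau(2n_0)<M$. On $[n_0,2n_0]$ the nondecreasing function $\tau$ takes fewer than $M$ values. So it has a constant value $t$, with $100F\le t<M$, on at least $n_0/M\ge t+3$ consecutive integers. The last of them satisfies $n\ge M^3\ge10Ft$. Theorem 2 applies with this $n$ and $t$, and all the balls it uses have the prescribed radius.

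In both cases $I_G$ is computed in time polynomial in $n_0$ from instances of the problem of length at most $3n_0$. If $\tau(n)=\omega(\log n)$, then $n_0=2^{o(\nu+\mu)}$, and part 2 follows from the second part of Lemma 1. If $\tau(n)\ge n^\varepsilon$ for large $n$, then $n_0$ is polynomial in $\nu+\mu$, and part 3 follows from the first part of Lemma 1. ∎
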